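\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,enumitem,tcolorbox}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\prob}{\mathbb{P}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\class}{\mathcal{E}}
\newcommand{\Reg}{\operatorname{Reg}}

\title{\textbf{On the Limiting Allocations of Minimax Optimal\\ Bandit Algorithms}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
When several arms of a multi-armed bandit share the best mean, a minimax optimal algorithm is \emph{unstable}: its arm-pull counts do not concentrate. Praharaj and Khamaru showed this for MOSS and related index rules, and later work extended it to general algorithms through lower bounds on the variance of the counts. We determine exactly which forms the instability can take. For every number of arms, we give two explicit conditions on a probability law on the simplex that are together necessary and sufficient for it to be the limit law of the proportions of pulls of tied arms under a minimax optimal algorithm.

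It follows that each tied arm takes all but a fraction $\epsilon$ of the pulls with limiting probability at least $e^{-O(1/\epsilon)}$, and takes at most a fraction $\epsilon$ with limiting probability $O(\sqrt{\epsilon\log(1/\epsilon)})$. Both bounds are sharp. The uniform law on the simplex can occur, and a Dirichlet law can occur if and only if all its parameters are at least $1/2$.
\end{abstract}

\section{Introduction}

\noindent A bandit algorithm uses the data to decide how much more data each arm receives. The final sample sizes are therefore random, and their distribution matters to anyone who analyzes the experiment afterwards. This paper asks which distributions are compatible with optimal worst-case regret.

An \emph{instance} is a vector $\nu=(\nu_1,\ldots,\nu_K)$ of reward distributions with means $\mu_1,\ldots,\mu_K$. In round $t\le T$ the learner picks an arm $A_t\in[K]$ and observes an independent draw $Z_t$ from $\nu_{A_t}$. The choice may depend on the past, on the horizon $T$ and on external randomness. Let $n_{a,T}$ be the number of pulls of arm $a$, and let $\mu^\star=\max_a\mu_a$. The regret is
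\[
\Reg_\nu(T):=\sum_{a=1}^K(\mu^\star-\mu_a)\,\Ex[n_{a,T}].
\]
The number of arms is fixed throughout, so the minimax rate $\sqrt{KT}$ \citep{audibert2009} is of order $\sqrt T$. The usual route to a central limit theorem for the sample means is the following property, due to \citet{lai1982}.

\begin{definition}\label{def:stable}
An algorithm is \emph{stable} for arm $a$ on the instance $\nu$ if there are non-random numbers $n^*_{a,T}\to\infty$ such that $n_{a,T}/n^*_{a,T}\to1$ in probability.
\end{definition}

\citet[Theorem~1]{praharaj2025} showed that a family of optimistic index rules, which includes MOSS, is unstable when all arms are identical. They asked whether minimax optimality and stability can coexist, and the answer is now known to be negative \citep{chen2026,halder2026}. These results say that the vector of proportions $(n_{a,T}/T)_a$ cannot converge to a point. They leave open what it can converge to. We give a complete answer to that question.

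\subsection{Related Work}

\noindent Stability of UCB was established by \citet{kalvit2021} and \citet{khamaru2024}. The results closest to ours go in the opposite direction. After the work of \citet{praharaj2025}, \citet{chen2026} proved that, for algorithms with sublinear regret, worst-case regret times the worst-case standard deviation of a pull count is $\Omega(T^{3/2})$. They also showed that a minimax optimal algorithm has standard deviation of order $T$ on two identical Gaussian arms. \citet{halder2026} likewise proved that $O(\sqrt T)$ regret excludes stability. \citet{wang2026} gave a finite-time form of the product bound and matched it up to a factor $\log K$. These papers measure instability through the variance. Limit laws are known for particular algorithms: for example, \citet{han2026} identifies the limit for Thompson sampling as the invariant law of a stochastic differential equation. We know of no earlier description of the set of all possible limits.

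Several of our tools are standard. We pass to a limit experiment in the sense of Le Cam, as \citet{hirano2023} and \citet{adusumilli2025} do for adaptive experiments, and we use the change of measure of \citet{lai1985}. Our algorithm uses phased elimination \citep{evendar2006,auer2010} and a product statistic from testing by betting \citep{waudby2024}. What we need about these tools is proved below.

\subsection{Contributions}

\noindent Section~\ref{sec:setup} defines the limiting allocations of an algorithm. Our main result, Theorem~\ref{thm:main} in Section~\ref{sec:main}, characterizes the limiting allocations of minimax optimal algorithms. Its necessity part assumes nothing about the form of the algorithm. The tied arms may have different distributions, and suboptimal arms may be present. Its sufficiency part constructs one algorithm that has $O(\sqrt T)$ regret over all $1$-sub-Gaussian instances with means in $[0,1]$ and has a prescribed limit on every such instance with tied optimal arms. Corollary~\ref{cor:tails} strengthens instability to sharp tail bounds, and Corollary~\ref{cor:examples} settles several natural families of laws. The theorem is proved in Section~\ref{sec:proof}, with supporting lemmas in the appendices.

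\section{Minimax Optimality and Limiting Allocations}\label{sec:setup}

\noindent Let $\class$ be the class of instances whose arms are $1$-sub-Gaussian with means in $[0,1]$. Write $S(\nu)$ for the set of optimal arms of $\nu$. The \emph{$\theta$-tilt} of $\nu_a$ is the distribution proportional to $e^{\theta z}\nu_a(dz)$.

\begin{definition}
An algorithm is \emph{minimax optimal} if $\sup_{\nu\in\class}\Reg_\nu(T)=O(\sqrt T)$. It is \emph{minimax optimal near $\nu$} if, for some $\theta_0>0$, its regret is $O(\sqrt T)$ uniformly over the instances obtained from $\nu$ by applying a $\theta_a$-tilt, $|\theta_a|\le\theta_0$, to each arm $a\in S(\nu)$.
\end{definition}

The local property follows from a minimax guarantee over any class that contains the small tilts. For instance, a guarantee over all $[0,1]$-valued rewards implies it at every $[0,1]$-valued instance. A guarantee over a one-parameter exponential family implies it at every interior point. A guarantee over $\class$ implies it at every Gaussian or $[0,1]$-valued instance in $\class$ with $0<\mu^\star<1$.

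For a set $S$ of arms, let $\Sigma_S:=\{x\in[0,1]^S:\sum_ax_a=1\}$, and put $\Sigma:=\Sigma_{[K]}$.

\begin{definition}
A \emph{limiting allocation} of an algorithm on $\nu$ is a weak limit, along some sequence of horizons $T\to\infty$, of the law of $(n_{a,T}/T)_{a\in S(\nu)}$.
\end{definition}

Limiting allocations exist by compactness. If $\Reg_\nu(T)=o(T)$, the suboptimal arms receive $o(T)$ pulls in expectation, so every limiting allocation is a law on $\Sigma_{S(\nu)}$.

\section{Characterization of the Limiting Allocations}\label{sec:main}

\noindent Let $|S|\ge2$. For $x\in\Sigma_S$, let $x_{(1)}\le x_{(2)}$ be the two smallest coordinates, and define
\[
\ell(x):=1+\log\frac{x_{(2)}}{x_{(1)}},\qquad d(x):=x_{(1)}\,\ell(x),
\]
with $d(x):=0$ if $x_{(1)}=0$. Note that $x_{(1)}\le d(x)\le x_{(2)}$. A \emph{profile} is a vector $g\in[1,\infty)^S$ with $\min_ag_a=1$. For a profile $g$ and $C\ge1$, let
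\[
B_C(g):=\Big\{x\in\Sigma_S:\ \frac{\log(eg_a)}{Cg_a^2}\le x_a\le\frac{C}{g_a}\ \text{ for all }a\in S\Big\}.
\]

\paragraph{Condition C.} A probability law $\rho$ on $\Sigma_S$ satisfies Condition C if there is a constant $C\ge1$ for which both of the following hold.
\begin{enumerate}[label=(C\arabic*),ref=(C\arabic*)]
\item\label{C1} For every $\epsilon>0$, we have $\rho\{x:d(x)\le\epsilon\}\le C\sqrt\epsilon$.
\item\label{C2} For every profile $g$, we have
$\displaystyle\int_{B_C(g)}\exp\Big(C\sum_{a\in S}g_a^2x_a\Big)\,\rho(dx)\ge1$.
\end{enumerate}
Both requirements become weaker as $C$ increases.

\begin{tcolorbox}
\begin{theorem}\label{thm:main}
Let $K\ge2$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item Let $\nu$ be a sub-Gaussian instance with at least two optimal arms, each of positive variance. If an algorithm is minimax optimal near $\nu$, then all its limiting allocations on $\nu$ satisfy Condition C, with a common constant.
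\item For each $S\subseteq[K]$ with $|S|\ge2$, let $\rho_S$ be any law on $\Sigma_S$ satisfying Condition C. There is a minimax optimal algorithm under which
\[
(n_{a,T}/T)_{a\in S(\nu)}\xrightarrow{\ d\ }\rho_{S(\nu)}
\]
on every instance $\nu\in\class$ with at least two optimal arms.
\end{enumerate}
\end{theorem}
\end{tcolorbox}

Condition~\ref{C1} limits how often an arm is given up early. With $\epsilon T$ pulls one cannot detect that an arm is better than the others by $1/\sqrt{\epsilon T}$. Missing this costs $\sqrt{T/\epsilon}$, which suggests that the probability of stopping so early must be $O(\sqrt\epsilon)$. The factor $\ell(x)$ corrects this reasoning. An algorithm can give up one arm somewhat more often, by doing so only when that arm looks unusually bad. It cannot do the same for two arms at once, since \ref{C1} implies $\rho\{x_{(2)}\le\epsilon\}\le C\sqrt\epsilon$.

Condition~\ref{C2} is the source of instability. If arm $a$ has gap $(g_a-1)/\sqrt T$, a minimax optimal algorithm must usually choose an allocation in $B_C(g)$. Tied arms can imitate these gaps, and the exponential factor accounts for the likelihood ratio. Taking $g_a=1$ on a subset of the arms and $g_a\to\infty$ elsewhere shows that the support of $\rho$ meets the relative interior of every face of the simplex. Yet by \ref{C1} the boundary carries no mass.

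\begin{corollary}\label{cor:tails}
In the setting of Theorem~\ref{thm:main}(a), there is a constant $C'$ such that for every optimal arm $a$ and every $\epsilon\in(0,1)$,
\begin{align}
\liminf_{T\to\infty}\prob\big(n_{a,T}>(1-\epsilon)T\big)&\ge e^{-C'/\epsilon},\label{eq:monopoly}\\
\limsup_{T\to\infty}\prob\big(n_{a,T}\le\epsilon T\big)&\le C'\sqrt{\epsilon\log(e/\epsilon)}.\label{eq:starve}
\end{align}
In particular, the algorithm is not stable for any optimal arm, even along a subsequence of horizons. Up to the value of $C'$, each bound is attained as $\epsilon\to0$ by some minimax optimal algorithm.
\end{corollary}

Theorem~\ref{thm:main}(a) and Corollary~\ref{cor:tails} apply to each MOSS variant considered by \citet{praharaj2025}, on the reward classes for which that variant has a minimax guarantee. Their hypothesis concerns the form of the index and ours concerns regret, so we make no claim about index rules with suboptimal regret. The assumption of positive variance cannot be dropped: with constant, equal rewards, MOSS divides the pulls evenly.

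\subsection{Illustrative examples}

\noindent Call a law $\rho$ on $\Sigma$ \emph{attainable} if some minimax optimal algorithm has $(n_{a,T}/T)_a\xrightarrow{d}\rho$ when all arms are $N(1/2,1)$. By Theorem~\ref{thm:main}, a law is attainable if and only if it satisfies Condition C. The same set of laws results if all arms are, say, Bernoulli$(1/2)$.

\begin{corollary}\label{cor:examples}
Let $K\ge2$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item The law $\mathrm{Dirichlet}(\alpha_1,\ldots,\alpha_K)$ is attainable if and only if $\min_a\alpha_a\ge1/2$.
\item For $p>0$, the law with density proportional to $\exp(-\sum_ax_a^{-p})$ is attainable if and only if $p\le1$.
\item If $\rho'$ satisfies \ref{C1} and $\eta\in(0,1]$, then $(1-\eta)\rho'+\eta\,\mathrm{Uniform}(\Sigma)$ is attainable.
\end{enumerate}
\end{corollary}

\noindent For two arms, part (i) says that the arcsine law is the extreme attainable member of the Beta family. Both corollaries are proved in Appendix~\ref{app:aux}.

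\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

\noindent The two parts are proved separately.
\begin{itemize}
\item[(a)] We pass to a limit experiment and derive \ref{C1} and \ref{C2} by changes of measure.
\item[(b)] We build an algorithm that uses a small number of pulls to select a target $Y\in\Sigma$, and then pulls the arms in the proportions $Y$. A fixed-point argument tunes the selection so that $Y$ has asymptotically the prescribed law when the means are equal.
\end{itemize}
Lemmas~\ref{lem:limit}, \ref{lem:envelope} and~\ref{lem:compare} are proved in Appendix~\ref{app:aux}, and the others in Appendix~\ref{app:main}.

\subsection{Necessity}

\noindent In this subsection all indices range over $S=S(\nu)$.

\begin{lemma}\label{lem:limit}
In the setting of Theorem~\ref{thm:main}(a), there is $R\ge1$ with the following property. For each limiting allocation $\rho$, there are random vectors $X\sim\rho$ and $W\in\real^S$ under a probability $\prob_0$ such that
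\[
L(h):=\exp\Big(\sum_a\big(h_aW_a-\tfrac12h_a^2X_a\big)\Big)
\]
has mean one for every $h\in\real^S$. The probabilities $d\prob_h:=L(h)\,d\prob_0$ satisfy
\begin{align}
\Ex_h\sum_a|h_a|X_a&\le R&&\text{if }\max_ah_a=0,\label{eq:R1}\\
\prob_h(X_b\le1/2)&\le2R/h_b&&\text{if }h_b>0\text{ and }h_a\le0\text{ for all }a\ne b,\label{eq:R2}\\
\prob_h(A)^2&\le\Ex_{h'}\Big[\ind_A\,e^{\sum_a(h_a-h'_a)^2X_a}\Big]&&\text{for all }h,h'\text{ and all events }A.\label{eq:CS}
\end{align}
\end{lemma}

\paragraph{Proof of \ref{C2}.}
Fix a profile $g$ and $C\ge4$, and put $h_a=1-g_a$. By \eqref{eq:R1}, $\Ex_h\sum_ag_aX_a\le R+1$. Hence some upper constraint of $B_C(g)$ fails with $\prob_h$-probability at most $(R+1)/C$.

Now let $A_a=\{X_a<\log(eg_a)/(Cg_a^2)\}$, which is contained in $\{X_a\le1/2\}$. Let $h'$ agree with $h$ except that $h'_a=(\sqrt C-1)g_a$. On $A_a$ we have $(h_a-h'_a)^2X_a\le\log(eg_a)$. So \eqref{eq:CS} and \eqref{eq:R2} give
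\[
\prob_h(A_a)^2\le eg_a\,\prob_{h'}(X_a\le1/2)\le\frac{2eR}{\sqrt C-1}.
\]
Thus $\prob_h(X\in B_C(g))\ge1/2$ once $C$ is large enough in terms of $K$ and $R$. Applying \eqref{eq:CS} with $h'=0$ yields
\[
\int_{B_C(g)}\exp\Big(\sum_ag_a^2x_a\Big)\rho(dx)\ge\frac14.
\]
Since $\sum_ag_a^2x_a\ge1$ and $e^{C-1}\ge4$, condition \ref{C2} follows.

\paragraph{Proof of \ref{C1}.}
Apply \eqref{eq:CS} to $A=\{X_a=0\}$, with $h=0$ and with $h'$ nonzero only in coordinate $a$. Letting $h'_a\to\infty$ and using \eqref{eq:R2} gives $\prob_0(X_a=0)=0$. It therefore suffices to fix arms $a\ne b$ and bound the probability of
\[
E:=\{X_a=X_{(1)}>0,\ X_b=X_{(2)},\ d(X)\le\epsilon\}.
\]
On $E$ we have $X_a\le\min(\epsilon,1/2)$. In what follows, unspecified coordinates of $h$ are zero.

Take first $h_a=1/\sqrt\epsilon$. On $E\cap\{W_a\ge-7\sqrt\epsilon\}$ we have $L(h)\ge e^{-8}$. By \eqref{eq:R2}, this event has $\prob_0$-probability at most $2e^8R\sqrt\epsilon$.

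The rest of $E$ is covered by the events
\[
E_{s,k}:=E\cap\{W_a<-7\sqrt\epsilon,\ \ s/2<X_a\le s,\ \ t/2<X_b\le t\},\qquad t:=2^ks\le1,
\]
where $s<2\epsilon$ is a power of $1/2$ and $k\ge0$ is an integer. Put $u=\sqrt{k+1}$, $z_a=W_a/\sqrt s$ and $z_b=W_b/\sqrt t$. On $E_{s,k}$,
\[
\ell(X)\ge\max\{1,\,1+(k-1)\log2\}\ge u^2/2.
\]
Hence $\epsilon\ge d(X)\ge su^2/4$, and so $z_a\le-7u/2$. We split $E_{s,k}$ into two pieces and use a different $h$ for each:
\[
(h_a,h_b)=\Big(-\frac{u+1}{\sqrt s},\frac1{\sqrt t}\Big)\ \text{ on }\{z_b\ge z_a\},\qquad
(h_a,h_b)=\Big(\frac1{\sqrt s},-\frac{u+1}{\sqrt t}\Big)\ \text{ on }\{z_b<z_a\}.
\]
On either piece $h_aW_a+h_bW_b\ge-uz_a$. Since $u\ge1$,
\[
\log L(h)\ge\tfrac72u^2-\tfrac12(u+1)^2-\tfrac12\ge u^2.
\]
Each piece has probability at most $2R\sqrt t$ under its own $\prob_h$. For the second piece this is \eqref{eq:R2} for arm $a$, because $s\le t$. For the first piece it is \eqref{eq:R2} for arm $b$ when $t\le1/2$, and it is trivial when $t=1$. Therefore
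\[
\prob_0(E_{s,k})\le4R\sqrt s\;2^{k/2}e^{-k-1}.
\]
The sum over $k\ge0$ and dyadic $s<2\epsilon$ is at most an absolute constant times $R\sqrt\epsilon$. This proves \ref{C1}, and with it part (a).

\subsection{Sufficiency}

\noindent The main step is the case in which all arms are tied.

\begin{prop}\label{prop:equal}
If $\rho$ on $\Sigma$ satisfies Condition C, there is a minimax optimal algorithm under which $(n_{a,T}/T)_a\xrightarrow{d}\rho$ on every instance in $\class$ with equal means.
\end{prop}

Fix such a $\rho$ and its constant $C$. Constants hidden by $\lesssim$ and $O(\cdot)$ depend only on $K$ and $\rho$. We describe the algorithm for large $T$; its behavior at finitely many horizons is irrelevant. Write
\[
G_a:=\sqrt T(\mu^\star-\mu_a),\qquad J:=\lceil\log_2\sqrt T\rceil,\qquad w_j:=128\,j\,4^{-j}\quad(j\ge1).
\]
Then $G_a\le2^J$ and $w_j/4\le w_{j+1}\le w_j/2$. In particular $\sum_{i\ge j}w_i\le2w_j$.

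\begin{lemma}\label{lem:envelope}
The measure $\bar Q(dx):=2^Ke^{\ell(x)/4}\rho(dx)$ on $\{x_{(1)}>0\}$ satisfies $\bar Q\{x_{(2)}\le t\}\lesssim\sqrt t$ for all $t>0$. In particular it is finite.
\end{lemma}

\paragraph{Parameters.}
Choose $0<\delta\le\min(1/C,1/K)$ with $\bar Q\{x_{(1)}<\delta\}\le1$, and put
\[
\kappa:=\frac{\delta}{4K},\qquad M:=\sqrt{1536\,C(K+3)/\kappa}.
\]
Then fix an integer $j_0$ so large that
\begin{equation}\label{eq:j0}
2^{j_0}\ge M^2,\qquad(K+3)w_{j_0}\le\frac\delta4,\qquad3K4^{-j_0}\le\frac{e^{-C}}{4K}.
\end{equation}
Define
\[
\Omega_T:=\{x\in\Sigma:T^{-1/2}\le x_{(1)}<\delta\},\qquad\Sigma^\delta:=\{x\in\Sigma:x_{(1)}\ge\delta\}.
\]
The algorithm has two inputs, to be chosen in Lemma~\ref{lem:calibrate}. One is a measure $Q\le\bar Q$ on $\Omega_T$, whose mass is then at most one. The other is a probability law $\pi$ on $\Sigma^\delta$. For a profile $g$, let $\rho_g$ be the probability law on $B_C(g)$ proportional to $\exp(C\sum_ag_a^2y_a)\rho(dy)$. By \ref{C2} it is well defined, and
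\begin{equation}\label{eq:density}
\frac{d\rho_g}{d\rho}(y)\le\exp\Big(C\sum_ag_a^2y_a\Big).
\end{equation}

\paragraph{Comparisons.}
A \emph{batch of size $w$} from an arm consists of $\lceil wT\rceil$ new pulls. Its \emph{score} is $\sqrt T$ times its average reward. No pull is used in two batches. A \emph{comparison at level $j$} on a set $H$ of arms takes a batch of size $w_j$ from each arm of $H$. It \emph{flags} the arms whose score is more than $2^j$ below the largest score. It is \emph{accurate} if every $a\in H$ has a score within $2^j/4$ of $\sqrt T\mu_a$. \emph{Elimination down to level $j'$} starts with all arms, compares the remaining arms at levels $J,J-1,\ldots,j'$, and removes arms as they are flagged. At least one arm survives.

\begin{lemma}\label{lem:compare}
Suppose the rewards are $\sqrt2$-sub-Gaussian with means in $[0,1]$. For a sequence of comparisons at decreasing levels, let $I$ be the highest level of an inaccurate comparison, with $I=0$ if there is none.
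\begin{enumerate}[label=\textup{(\roman*)}]
\item We have $\prob(I\ge j)\le3K4^{-j}$ for $j\ge1$, and $\Ex\,2^I\le1+2K$.
\item In an accurate comparison at level $j$ on $H$, the quantity $\sqrt T(\max_{b\in H}\mu_b-\mu_a)$ exceeds $2^{j-1}$ if $a$ is flagged, and is at most $3\cdot2^{j-1}$ otherwise.
\item In an elimination, an arm removed at a level $j>I$ has $G_a>2^{j-1}$. An arm that takes part at level $j$ has $G_a\le3\cdot2^{\max(j,I)}$.
\end{enumerate}
\end{lemma}

The algorithm has four stages. Stage 1 proposes an unbalanced allocation and accepts it if the data allow. Stage 2 handles the remaining cases, including instances with large gaps.

\paragraph{Stage 0: equalize the variances.}
Pull each arm $\lceil T^{1/4}\rceil$ times. Let $\widehat v_a$ be its sample variance, truncated to $[0,1]$. From now on, add independent $N(0,1-\widehat v_a)$ noise to each observation from arm $a$, and call the result its reward. Given Stage 0, these rewards are independent and $\sqrt2$-sub-Gaussian, with unchanged means.

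\paragraph{Stage 1: try a proposal.}
Draw a proposal $x$ from $Q$. With the remaining probability $1-Q(\Omega_T)$ there is no proposal; we then write $x=\emptyset$, set $k_a=J$ for all $a$, and go to Stage 2.

Given $x\in\Omega_T$, let $r$ be the first arm with the largest coordinate. Put $\ell_a=\ell(x)$ if $x_a=x_{(1)}$, and $\ell_a=1$ otherwise. Let $j_a$ be the smallest $j\ge j_0$ with $(K+1)w_j\le x_a/2$. Then $j_a\le J$ for large $T$, and $j_r=j_0$. Moreover
\begin{equation}\label{eq:wja}
w_{j_a}\ge w_{j_0}x_a,
\end{equation}
since $j_a>j_0$ implies $w_{j_a}\ge w_{j_a-1}/4>x_a/(8K+8)\ge w_{j_0}x_a$. For $j=J,J-1,\ldots,j_0$, do the following.
\begin{enumerate}
\item Run a comparison at level $j$ on $\{a:j_a\le j\}$. If any arm is flagged, \emph{reject}.
\item For each $a\ne r$ with $j_a=j$, run the following \emph{bet}. Take batches of size $w_j$ from $r$ and $a$, and let $n=\lceil w_jT\rceil$. Let $D_i$ be the $i$th reward of $r$ minus the $i$th reward of $a$ in these batches, and put
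\[
\lambda=\sqrt{\frac{\ell_a}{16n}},\qquad V=\prod_{i=1}^n(1+\lambda D_i)_+.
\]
With probability $\min(1,e^{-\ell_a/4}V)$, declare $a$ \emph{retired}. Otherwise \emph{reject}.
\end{enumerate}
A rejection ends the stage at once and sends us to Stage 2. If there is no rejection, \emph{accept}: set $Y=x$ and go to Stage 3. In both cases, let $k_a$ be the last level at which arm $a$ took part in a comparison.

\paragraph{Stage 2: estimate the gaps and confirm them.}
Run a new elimination down to level $j_0$, and let $m$ be the first surviving arm. Let $F$ be the set of removed arms. For $a\in F$, let $q_a$ be the level at which it was removed, and put $i_a=\min(q_a,k_a)$. While $F$ is nonempty, do the following.
\begin{enumerate}
\item Set $g_a=2^{i_a}/M$ for $a\in F$ and $g_a=1$ otherwise. This is a profile, by \eqref{eq:j0} and because $m\notin F$. Draw $y\sim\rho_g$.
\item Let $a$ be the first arm in $F$ that maximizes $g_a^2y_a$. Take batches of size $\kappa y_a$ from $m$ and $a$.
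\item If the score of $m$ exceeds that of $a$ by at least $2^{i_a}/8$, \emph{confirm}: set $Y=y$ and go to Stage 3. Otherwise delete $a$ from $F$.
\end{enumerate}
If $F$ is or becomes empty, draw $Y\sim\pi$.

\paragraph{Stage 3: complete the allocation.}
Until the horizon is reached, pull any arm $a$ that has so far been pulled fewer than $TY_a$ times.

\medskip
The next two lemmas hold for every choice of the inputs $Q$ and $\pi$.

\begin{lemma}\label{lem:budget}
On every run, Stages 0--2 end before round $T$, and $\max_a|n_{a,T}-TY_a|\lesssim T^{1/4}$.
\end{lemma}

\begin{lemma}\label{lem:regret}
On every instance in $\class$, we have $\Ex\sum_aG_aY_a\lesssim1$.
\end{lemma}

To choose the inputs we use the \emph{reference model}, in which all rewards after Stage 0 are independent $N(0,1)$ variables.

\begin{lemma}\label{lem:calibrate}
For each large $T$ there are inputs $Q$ and $\pi$ for which the law of $Y$ in the reference model is within total variation distance $\rho\{x_{(1)}<T^{-1/2}\}$ of $\rho$.
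\end{lemma}

\begin{lemma}\label{lem:universal}
Fix an instance in $\class$ with equal means. The total variation distance between the laws of $Y$ on this instance and in the reference model tends to zero as $T\to\infty$, uniformly over the inputs.
\end{lemma}

Use the inputs of Lemma~\ref{lem:calibrate}. By Lemmas~\ref{lem:budget} and~\ref{lem:regret}, uniformly over $\class$,
\[
\Reg_\nu(T)\le\sqrt T\;\Ex\sum_aG_aY_a+O(T^{1/4})\lesssim\sqrt T.
\]
By \ref{C1}, $\rho\{x_{(1)}<T^{-1/2}\}\to0$. So on an instance with equal means, Lemmas~\ref{lem:calibrate} and~\ref{lem:universal} give $Y\xrightarrow{d}\rho$. Lemma~\ref{lem:budget} transfers this to $(n_{a,T}/T)_a$, which proves Proposition~\ref{prop:equal}.

\paragraph{General instances.}
To prove part (b), first run an elimination on the raw rewards down to level $j^*=\lceil J/2\rceil$. This takes $O(\sqrt T\log T)$ rounds. Let $\widehat S$ be the set of survivors. For the remaining rounds, run the algorithm of Proposition~\ref{prop:equal} on $\widehat S$ with the law $\rho_{\widehat S}$. If there is only one survivor, pull it.

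We bound the regret using Lemma~\ref{lem:compare}. An arm whose last level in the elimination is $j$ costs at most
\[
2\sqrt T\,w_jG_a+J\le6\sqrt T\,w_j(2^j+2^I)+J\lesssim2^I\sqrt T
\]
during the elimination. If no optimal arm survives, then $I\ge j^*$ and every survivor has $G_a\le3\cdot2^I$, so this loss costs at most $3\cdot2^I\sqrt T$. The expected regret relative to the best survivor is $O(\sqrt T)$. As $\Ex\,2^I\le1+2K$, the algorithm is minimax optimal.

Finally, fix an instance. With probability tending to one, $I=0$. On that event all optimal arms survive, and each survivor has gap at most $3\cdot2^{j^*}/\sqrt T$, which tends to zero. Hence $\prob(\widehat S=S(\nu))\to1$. The remaining horizon is $T-O(\sqrt T\log T)$ on every run, so Proposition~\ref{prop:equal} gives the required limit. This completes the proof of Theorem~\ref{thm:main}.\qed

\section{Discussion}

\noindent Condition C captures everything that the minimax rate implies about the limiting proportions of tied arms. Instability is one consequence of \ref{C2}, which forces mass near every face of the simplex. Condition \ref{C1} restricts the same law from the other side, by bounding the mass near the boundary.

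The algorithm of part (b) serves as an existence proof. It is randomized, it uses the horizon, and its regret constant depends on $K$ and on the prescribed laws. We have not determined the best regret constant for a given law. Part (a) applies to anytime algorithms, but we do not know which laws satisfying Condition C they can attain.

\appendix

\section{Proofs of Important Lemmas}\label{app:main}

\noindent Probabilities in this appendix are conditional on Stage 0, unless stated otherwise. We first record a bound that is used twice. The difference of two independent scores from batches of size $w$ deviates from its mean by at least $z$, in a given direction, with probability at most $e^{-wz^2/8}$. In the confirmation test of arm $a$ we have $w=\kappa y_a$ and $z=2^{i_a}/8=Mg_a/8$, and the bound becomes
\begin{equation}\label{eq:confirm}
\exp\big(-\kappa M^2g_a^2y_a/512\big)=\exp\big(-3C(K+3)\,g_a^2y_a\big).
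\end{equation}

\subsection*{Proof of Lemma~\ref{lem:budget}}

\noindent We show that the sizes of the batches taken from arm $a$ sum to at most $Y_a/2$.

In Stage 1, arm $a$ is used in comparisons at levels at least $k_a$, and in at most $K-1$ bets at such levels. The total size is at most $(K+1)w_{k_a}$. On acceptance $k_a=j_a$, so this is at most $x_a/2=Y_a/2$.

Now suppose that Stage 2 is run, and that $a\notin F$ when it ends. Then $Y_a\ge\delta$, because either $Y\in\Sigma^\delta$, or $Y\in B_C(g)$ with $g_a=1$. There are at most $K$ confirmation tests, so the total size is at most $(K+3)w_{j_0}+K\kappa\le\delta/2$.

Suppose instead that $a\in F$ at the end. Then $Y\in B_C(g)$ with $g_a=2^{i_a}/M$. By \eqref{eq:j0}, $g_a\ge2^{i_a/2}$, so $\log(eg_a)\ge i_a/3$ and
\[
Y_a\ge\frac{M^2\,i_a4^{-i_a}}{3C}=\frac{M^2w_{i_a}}{384\,C}\ge4(K+3)w_{i_a}.
\]
Stage 1 and the elimination use a total size of at most $(K+1)w_{k_a}+2w_{q_a}\le(K+3)w_{i_a}\le Y_a/4$. Arm $a$ can have taken part only in the last confirmation test, which adds at most $\kappa Y_a\le Y_a/4$.

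Stage 0 and the rounding of batch sizes add $O(T^{1/4})$ pulls. So for large $T$, Stages 0--2 end before round $T$. After Stage 3 we have $n_{a,T}\le TY_a+O(T^{1/4})$ for every $a$. The matching lower bound follows from $\sum_an_{a,T}=T=\sum_aTY_a$.\qed

\subsection*{Proof of Lemma~\ref{lem:regret}}

\noindent Fix an optimal arm $b$.

\paragraph{Step 1: the optimal arm is rarely retired.} We claim that
\begin{equation}\label{eq:retire}
\Ex\big[G_r\,\ind\{b\text{ is retired}\}\big]\lesssim1.
\end{equation}
Fix a proposal $x$ with $r\ne b$. In the bet for $b$, the differences have mean $-G_r/\sqrt T$, and $\Ex|D_i|^3\lesssim1$. Since $(1+z)_+\le1+z+|z|^3$ for all real $z$,
\[
\Ex V\le\exp\big(-n\lambda G_r/\sqrt T+O(n\lambda^3)\big).
\]
By \eqref{eq:wja}, $n\ge w_{j_0}x_bT\ge w_{j_0}\sqrt T$. Also $\ell_b\le1+\log T$. Hence $n\lambda^3=\ell_b^{3/2}/(64\sqrt n)\lesssim1$, and with $c=\sqrt{w_{j_0}}/4$,
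\[
\prob(b\text{ is retired}\mid x)\le e^{-\ell_b/4}\,\Ex V\lesssim e^{-\ell_b/4}\exp\big(-cG_r\sqrt{\ell_bx_b}\big).
\]
We integrate this against $Q\le\bar Q$. If $x_b=x_{(1)}$, then $\ell_bx_b=d(x)$, and $e^{-\ell_b/4}$ cancels the factor $e^{\ell(x)/4}$ in $\bar Q$. Otherwise $\ell_bx_b\ge x_{(2)}$. Summing over the possible values of $r$, we bound the left side of \eqref{eq:retire} by a constant times
\[
\sum_{r=1}^KG_r\Big(\int e^{-cG_r\sqrt{d(x)}}\rho(dx)+\int e^{-cG_r\sqrt{x_{(2)}}}\,\bar Q(dx)\Big).
\]
If a measure $\gamma$ and a function $\phi\ge0$ satisfy $\gamma\{\phi\le s\}\le As$ for all $s>0$, then for $\tau>0$
\[
\int e^{-\tau\phi}\,d\gamma=\int_0^\infty\tau e^{-\tau s}\,\gamma\{\phi\le s\}\,ds\le A/\tau.
\]
By \ref{C1} and Lemma~\ref{lem:envelope}, this applies to both integrals. That proves \eqref{eq:retire}.

\paragraph{Step 2: bad arms leave Stage 1 early.} We claim that for every arm $a$,
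\begin{equation}\label{eq:early}
\Ex\big[G_a2^{-k_a}\big]\lesssim1.
\end{equation}
Without a proposal, $G_a2^{-k_a}\le1$. With a proposal, let $I$ be the highest inaccurate level in Stage 1. Then for every $a$,
\begin{equation}\label{eq:near}
\sqrt T\,|\mu_a-\mu_r|\le3\cdot2^{\max(k_a,I)}.
\end{equation}
This is trivial if $\max(k_a,I)=J$. Otherwise $a$ and $r$ both took part in the comparison at level $\max(k_a,I)+1$. That comparison was accurate and flagged no arm, so Lemma~\ref{lem:compare}(ii) gives \eqref{eq:near}.

If $b$ is not retired, it takes part in the last comparison of the stage, so $k_b\le k_a$. Then \eqref{eq:near} for arm $b$ gives $G_r\le3\cdot2^{\max(k_a,I)}$. Since $G_a\le\sqrt T|\mu_a-\mu_r|+G_r$, in all cases
\[
G_a2^{-k_a}\le6\cdot2^I+G_r\,\ind\{b\text{ is retired}\}.
\]
Now \eqref{eq:early} follows from Lemma~\ref{lem:compare}(i) and \eqref{eq:retire}.

On acceptance, \eqref{eq:wja} gives $Y_a=x_a\lesssim w_{k_a}\lesssim2^{-k_a}$. So by \eqref{eq:early}, accepted proposals contribute $O(1)$ to $\Ex\sum_aG_aY_a$.

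\paragraph{Step 3: the contribution of Stage 2.}
Let $I'$ be the maximum of $j_0$ and the highest inaccurate level in the elimination of Stage 2. Given Stage 1, $\Ex\,2^{I'}\lesssim1$. Call an arm \emph{clear} if it is removed at a level $q_a\ge I'+4$. By Lemma~\ref{lem:compare}(iii), every other arm has $G_a\le24\cdot2^{I'}$, so those arms contribute $O(1)$.

Condition on everything up to the end of the elimination, and let $a$ be clear. Lemma~\ref{lem:compare}(iii) gives
\[
2^{q_a}/2<G_a\le3\cdot2^{q_a},\qquad G_m\le3\cdot2^{I'}\le\tfrac3{16}\,2^{q_a}.
\]
Hence $\sqrt T(\mu_m-\mu_a)\ge2^{i_a}/4$. Arm $a$ is tested at most once, and it is deleted from $F$ only if the difference of scores falls at least $2^{i_a}/8$ below its mean. Since $Cg_a^2y_a\ge\log(eg_a)$ on $B_C(g)$, the bound \eqref{eq:confirm} shows that this has probability at most $M2^{-i_a}$. If $a$ is not deleted, then $Y_a\le C/g_a=CM2^{-i_a}$. So the conditional expectation of $G_aY_a$ is at most
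\[
(C+1)M\,G_a2^{-i_a}\le(C+1)M\big(3+G_a2^{-k_a}\big).
\]
Taking expectations and using \eqref{eq:early} completes the proof.\qed

\subsection*{Proof of Lemma~\ref{lem:calibrate}}

\noindent We work in the reference model. For $x\in\Omega_T$, let $\alpha(x)$ be the probability that the proposal $x$ is accepted. For $x\in\Omega_T\cup\{\emptyset\}$, let $\beta(x,A)$ be the probability, given $x$, that Stage 2 is run and confirms a point of $A$. Neither quantity depends on $Q$ or $\pi$. Since the means are equal, only an inaccurate comparison can flag an arm.

\paragraph{Step 1: a lower bound on $\alpha$.}
In a bet, $\Ex D_i=0$ and $\Ex D_i^2\le4$. Hence $\Ex V\ge1$ and $\Ex V^2\le(1+4\lambda^2)^n\le e^{\ell_a/4}$. Using $\min(1,z)\ge z-z^2/4$, we see that the bet retires $a$ with probability at least $\frac34e^{-\ell_a/4}$.

Given $x$, the comparisons and bets of Stage 1 follow a fixed schedule and use independent data. All the scheduled comparisons are accurate with probability at least $1-3K4^{-j_0}\ge1/2$. Moreover $\sum_{a\ne r}\ell_a=\ell(x)+K-2$, and $\frac34e^{-1/4}\ge\frac12$. Therefore
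\begin{equation}\label{eq:alpha}
\alpha(x)\ge2^{-K}e^{-\ell(x)/4}.
\end{equation}

\paragraph{Step 2: an upper bound on $\beta$.}
Consider one pass through the loop of Stage 2, conditionally on the past. The tested arm $a$ satisfies $\sum_bg_b^2y_b\le1+Kg_a^2y_a$. By \eqref{eq:density} and \eqref{eq:confirm}, the probability that this pass confirms a point of $A$ is at most $e^C\rho(A)$. There are at most $K$ passes, and the loop is entered with probability at most $3K4^{-j_0}$. By \eqref{eq:j0},
\begin{equation}\label{eq:beta}
0\le\beta(x,A)\le\rho(A)/4\qquad\text{for all }x\text{ and }A.
\end{equation}

\paragraph{Step 3: the fixed point.}
For a measurable $f:\Sigma\to[0,1]$, define
\[
Q_f(dx):=\ind_{\Omega_T}(x)\,\frac{f(x)}{\alpha(x)}\,\rho(dx).
\]
By \eqref{eq:alpha}, $Q_f\le\bar Q$, so $Q_f$ is a valid input. With this input, accepted proposals contribute the measure $f\rho|_{\Omega_T}$ to the law of $Y$. Confirmed points contribute
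\[
\beta_f:=\int\beta(x,\cdot)\,Q_f(dx)+\big(1-Q_f(\Omega_T)\big)\beta(\emptyset,\cdot)\ \le\ \rho/4.
\]
Thus $\Phi(f):=1-d\beta_f/d\rho$ takes values in $[3/4,1]$. For two functions $f,f'$,
\[
\beta_f(A)-\beta_{f'}(A)=\int_{\Omega_T}\big(f(x)-f'(x)\big)\big(\beta(x,A)-\beta(\emptyset,A)\big)\frac{\rho(dx)}{\alpha(x)}.
\]
Since $\int_{\Omega_T}d\rho/\alpha\le\bar Q(\Omega_T)\le1$, the bound \eqref{eq:beta} shows that this is at most $\|f-f'\|_\infty\,\rho(A)/4$ in absolute value. So $\Phi$ is a contraction of the closed set $\{0\le f\le1\}$ in $L^\infty(\rho)$. Its fixed point $f$ satisfies
\begin{equation}\label{eq:fixed}
f\rho+\beta_f=\rho,\qquad f\ge3/4.
\end{equation}

Take $Q=Q_f$, and let $\pi$ be $f\rho|_{\Sigma^\delta}$ normalized to a probability. This is possible because $\bar Q\ge4\rho$ implies $\rho(\Sigma^\delta)\ge3/4$. The law of $Y$ is $f\rho|_{\Omega_T}+\beta_f+p\pi$, where $p$ makes the total mass one. By \eqref{eq:fixed}, this law is obtained from $\rho$ by removing the part $f\rho|_{\{x_{(1)}<T^{-1/2}\}}$ and redistributing its mass according to $\pi$.\qed

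\subsection*{Proof of Lemma~\ref{lem:universal}}

\noindent A $1$-sub-Gaussian law has variance at most one, so the estimates $\widehat v_a$ are consistent. It is therefore enough to condition on Stage 0 and prove the claim along any sequence of outcomes for which all reward variances tend to one. Stages 1 and 2 use only differences of rewards or scores, so we may take the common mean to be zero.

Let $\tau_T(x)$ be the total variation distance between the two laws of $Y$ given the proposal $x$. We show that $\tau_T(x)\to0$, uniformly in $\pi$, for $x=\emptyset$ and for each fixed $x$ with $0<x_{(1)}<\delta$. The distance in the lemma is at most $\tau_T(\emptyset)+\int_{\Omega_T}\tau_T\,d\bar Q$, so dominated convergence then finishes the proof.

Fix $x$. The numbers $j_a$ and $\ell_a$ do not depend on $T$. Fix $j_1\ge j_0$, with $j_1\ge\max_aj_a$ if $x\ne\emptyset$. Modify the algorithm so that comparisons at levels above $j_1$ never flag an arm. In either model this changes the law of $Y$ by at most $6K4^{-j_1}$, by Lemma~\ref{lem:compare}.

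The modified algorithm depends on the data through the outcomes of at most $2j_1+2K$ comparisons, bets and confirmation tests. Each has finitely many outcomes and uses new data. Each uses batches of size at least $\min(w_{j_1},\kappa4^{-j_1}/C)$, because now $g_a\le2^{j_1}$. We check that, given the past, the outcome probabilities in the two models differ by $o(1)$, uniformly over the past.

\begin{itemize}
\item For a comparison at level $j\le j_1$, the scores converge in both models to independent $N(0,1/w_j)$ variables. The boundaries of the flagging regions are null sets for this limit. There are finitely many choices of level and set of arms.
\item For a confirmation test, the Berry--Esseen theorem applies uniformly in the batch size and threshold, because third moments are bounded and variances tend to one.
\item For a bet, $\lambda^3\sum_i|D_i|^3\to0$ in probability, so
\[
\log V=\lambda\sum_iD_i-\frac{\lambda^2}2\sum_iD_i^2+o_{\prob}(1)\xrightarrow{\ d\ }N\Big(-\frac{\ell_a}{16},\frac{\ell_a}8\Big)
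\]
in both models. Hence $\Ex\min(1,e^{-\ell_a/4}V)$ has the same limit in both.
\end{itemize}

Couple the two runs one outcome at a time, using the same draws from $\rho_g$ and $\pi$ while the outcomes agree. The runs then produce the same $Y$ with probability $1-o(1)$. Thus $\limsup_T\tau_T(x)\le12K4^{-j_1}$, and $j_1$ can be taken arbitrarily large.\qed

\section{Proofs of Auxiliary Results}\label{app:aux}

\subsection*{Proof of Lemma~\ref{lem:limit}}

\noindent For $a\in S$, let $\sigma_a^2$ be the variance of $\nu_a$, and let $\psi_a(\theta)=\log\int e^{\theta(z-\mu^\star)}\nu_a(dz)$. Then $\psi_a\ge0$ and $\psi_a(\theta)=\sigma_a^2\theta^2/2+O(|\theta|^3)$. Put
\[
X_{a,T}=\frac{n_{a,T}}T,\qquad W_{a,T}=\frac1{\sigma_a\sqrt T}\sum_{t=1}^T(Z_t-\mu^\star)\ind\{A_t=a\}.
\]
Under $\nu$ the summands are martingale differences, so $\Ex W_{a,T}^2\le1$. We may therefore refine the sequence of horizons defining $\rho$ so that $(X_T,W_T)\xrightarrow{d}(X,W)$, with $X\sim\rho$.

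Given $h$, tilt each arm $a\in S$ by $\theta_a=h_a/(\sigma_a\sqrt T)$. Its mean becomes $\mu^\star+\sigma_ah_a/\sqrt T+O(1/T)$. The likelihood ratio of the history with respect to $\nu$ is
\[
L_T(h)=\exp\Big(\sum_a\big(h_aW_{a,T}-T\psi_a(\theta_a)X_{a,T}\big)\Big),
\]
which converges in distribution to $L(h)$, jointly with $X_T$. Moreover
\[
L_T(h)^2\le L_T(2h)\exp\Big(T\sum_a\psi_a(2\theta_a)\Big).
\]
So $L_T(h)$ is bounded in $L^2$, hence uniformly integrable, and $\Ex_0L(h)=1$.

Let $R_0\sqrt T$ bound the regret on all small tilts of $\nu$. Dividing by $\sqrt T$ and passing to the limit gives
\[
\Ex_h\sum_a\big(\max_b\sigma_bh_b-\sigma_ah_a\big)X_a\le R_0.
\]
Set $R=\max(1,R_0/\min_a\sigma_a)$. If $\max_ah_a=0$, we obtain \eqref{eq:R1}. If $h_b$ is the only positive coordinate, we obtain $h_b\,\Ex_h(1-X_b)\le R$, which implies \eqref{eq:R2}. Finally,
\[
L(h)^2=L(h')\,e^{\sum_a(h_a-h'_a)^2X_a}\cdot L(2h-h').
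\]
Since $\Ex_0L(2h-h')=1$, the Cauchy--Schwarz inequality gives \eqref{eq:CS}.\qed

\subsection*{Proof of Lemma~\ref{lem:envelope}}

\noindent We have $d(x)=x_{(2)}\,\ell(x)e^{1-\ell(x)}$, and $ze^{1-z}$ is decreasing for $z\ge1$. So if $x_{(2)}\le t$ and $k\le\ell(x)<k+1$, then $d(x)\le tke^{1-k}$. By \ref{C1},
\[
\bar Q\{x_{(2)}\le t\}\le2^KC\sum_{k\ge1}e^{(k+1)/4}\sqrt{tke^{1-k}}\lesssim\sqrt t.
\]
Taking $t=1$ shows that $\bar Q$ is finite.\qed

\subsection*{Proof of Lemma~\ref{lem:compare}}

\noindent A score from a batch of size $w$ deviates from its mean by more than $z$ with probability at most $2e^{-wz^2/4}$. Given the past, a comparison at level $j$ is thus inaccurate with probability at most $2Ke^{-2j}\le2K4^{-j}$. Summing over levels gives (i).

In an accurate comparison, every difference of two scores is within $2^{j-1}$ of its mean. This gives (ii).

The first claim of (iii) follows from (ii). It implies that no optimal arm is removed at a level above $I$. For the second claim, let $j'=\max(j,I)$. If $j'=J$, use $G_a\le2^J$. Otherwise arm $a$ was unflagged in the accurate comparison at level $j'+1$, in which an optimal arm took part, and (ii) gives $G_a\le3\cdot2^{j'}$.\qed

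\subsection*{Proofs of Corollaries~\ref{cor:tails} and~\ref{cor:examples}}

\paragraph{The tail bounds.}
Let $\rho$ satisfy Condition C on a set of at most $K$ arms. Take $g_a=1$ and $g_b=KC/\epsilon$ for $b\ne a$. On $B_C(g)$ we have $x_a>1-\epsilon$ and $\sum_bg_b^2x_b\le K^2C^2/\epsilon$. Also, $x_a\le\epsilon$ implies $d(x)\le x_{(1)}\log(e/x_{(1)})\le\epsilon\log(e/\epsilon)$. So \ref{C2} and \ref{C1} give
\begin{equation}\label{eq:rhotails}
\rho\{x_a>1-\epsilon\}\ge e^{-K^2C^3/\epsilon},\qquad\rho\{x_a\le\epsilon\}\le C\sqrt{\epsilon\log(e/\epsilon)}.
\end{equation}
Every sequence of horizons has a subsequence along which the allocation converges, and the constant $C$ is common to all the limits. The portmanteau theorem now yields \eqref{eq:monopoly} and \eqref{eq:starve}.

If an optimal arm $a$ were stable along a subsequence, then $x_a$ would be constant under some limiting allocation. This is impossible: by \eqref{eq:rhotails}, applied to $a$ and to another optimal arm, both $\{x_a>3/4\}$ and $\{x_a<1/4\}$ have positive mass.

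\paragraph{A criterion for \ref{C2}.}
Suppose $\rho(dx)\ge c\,e^{-c'/x_{(1)}}dx$ on $\Sigma$, for some $c,c'>0$. Let $g$ be a profile, say with $g_1=1$, and put $\bar g=\max_ag_a$. Consider the set of $x\in\Sigma$ with
\[
\frac1{2Kg_a}\le x_a\le\frac1{Kg_a}\qquad\text{for }a\ge2.
\]
On this set $x_1\ge1/K$, so the set lies in $B_C(g)$ when $C\ge2K$. Its volume in the coordinates $x_2,\ldots,x_K$ is at least $(2K\bar g)^{1-K}$. On it, $x_{(1)}\ge1/(2K\bar g)$ and $\sum_ag_a^2x_a\ge\bar g/(2K)$. The integral in \ref{C2} is therefore at least
\[
c\,(2K\bar g)^{1-K}\exp\Big(\frac{C\bar g}{2K}-2c'K\bar g\Big).
\]
For large $C$ this is at least one for all $\bar g\ge1$, so \ref{C2} holds.

\paragraph{The examples.}
Every Dirichlet law meets the criterion, since $x_a^{\alpha_a-1}\ge x_{(1)}^{\alpha_a}\ge e^{-\alpha_a/x_{(1)}}$. Under this law $\rho\{x_a\le\epsilon\}$ is of exact order $\epsilon^{\alpha_a}$. If all $\alpha_a\ge1/2$, then \ref{C1} follows from $d(x)\ge x_{(1)}$. If some $\alpha_a<1/2$, the second bound in \eqref{eq:rhotails} fails. This proves (i).

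The laws in (ii) have bounded densities, so they satisfy \ref{C1}. For $p\le1$ they meet the criterion. For every $p$ they satisfy $\rho\{x_a\ge1-\epsilon\}=O(\exp(-\epsilon^{-p}))$, which contradicts \eqref{eq:rhotails} when $p>1$. This proves (ii).

The mixture in (iii) meets the criterion, and it satisfies \ref{C1} because both components do.

\paragraph{Sharpness.}
By Theorem~\ref{thm:main}(b) it suffices to exhibit suitable laws on a simplex with any number $K\ge2$ of coordinates. The case $p=1$ of (ii) shows that \eqref{eq:monopoly} is sharp.

For \eqref{eq:starve}, let $U$ take values in $(0,1/K]$ with $\prob(U\le\epsilon)=c\sqrt{\epsilon\log(e/\epsilon)}$ on that range, where $c$ is the normalizing constant. Let $\rho'$ be the law of the point $x$ with $x_1=U$ and $x_a=(1-U)/(K-1)$ for $a\ge2$. Then $x_{(1)}=U$ and $x_{(2)}\ge1/K$, so
\[
d(x)\ge U\log\frac e{KU}\ge\frac{U\log(e/U)}{1+\log K}.
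\]
Since $\prob(U\log(e/U)\le z)\le c\sqrt z$ for all $z>0$, the law $\rho'$ satisfies \ref{C1}. By (iii), its equal mixture with the uniform law satisfies Condition C. That mixture gives $\{x_1<\epsilon\}$ mass at least $\frac c2\sqrt{\epsilon\log(e/\epsilon)}$ for all $\epsilon\le1/K$.\qed

\end{document}
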